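\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Kn}{\mathscr{K}}
\newcommand{\Un}{\mathscr{U}}

\title{Escape without knowing the controls: safe exploration of reversible worlds on a logarithmic budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that explores without resets must find its way back from each exploratory step. The $E^4$ algorithm pays for this with a safety budget that covers a worst-case diameter, and its authors suggest that reversible environments should need less. This paper asks whether reversibility helps an agent that can read its position but does not know which action undoes which. With $S$ states and $A$ actions, a stationary escape policy then needs at least $S-1$ steps in the worst case to undo a single step. We study a rule with one step of memory: act at random, and repeat a homeward move whenever it is immediately undone. This rule has exactly the expected visit counts of the homeward-biased random walk with bias $A/(A-1)$. It therefore undoes a step in constant expected time whenever the number of states grows with distance at an exponential rate below $A/(A-1)$, which covers all unknown mazes of fixed dimension. The threshold is sharp up to $O(A^{-2})$: beyond it, there are worlds in which every agent is lost forever with positive probability. As a consequence, mazes can be explored with probability $1-\delta$ on a lifetime budget of $O(\log(S/\delta))$, on individual paths as well as in expectation, and under any fixed rate of random slips below one. This order is optimal.
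\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent with a single lifetime can explore only as far as it can return. The Explicit Explore, Exploit, or Escape ($E^4$) algorithm of \citet{BB22}, which builds on $E^3$ \citep{KS02}, treats the return as a problem of its own. Each step in an unknown state is charged the maximal constraint-cost, and a robust escape policy must reach the known states within a budget. The guarantee requires this budget to cover the worst-transition diameter of an uncertainty set, so it grows with the size of the world.

Bossens and Bishop remark that reversibility should allow the diameter assumption to be relaxed. In their gridworld example an expert supplies action models that say where each action leads, and the agent can then retrace its steps. This paper asks whether the remark is true without the expert. Suppose that the agent can read its coordinates and knows that every move can be undone, but that, as in any tabular model, the names of the actions carry no meaning from one state to the next. Its first attempt to undo a step is then a random move, which typically leaves it in another new state with two steps to undo. \emph{Can the cost of undoing one step be bounded independently of the size of the world?} Three lines of research bear on this question.

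Research on safe return generally takes the means of return from prior knowledge. This may be a known transition model \citep{TBK16}, a belief under which a return policy is likely to succeed \citep{MA12}, analogies between state-action pairs \citep{RNK21}, or a safe fallback policy \citep{W26}. Graph exploration under a tether or fuel constraint similarly assumes that an edge can be retraced once it has been crossed \citep{DKK06}.

Research on reaching a goal under unknown dynamics needs no such knowledge, but its bounds scale with the whole state space. For $S$ states, $A$ actions and diameter $D$, regret bounds for stochastic shortest paths give $\tilde O(DS^2A)$ steps for the first arrival \citep{T21,XWC26}. In a deterministic reversible world, Eulerian exploration gives $O(SA)$ \citep{DP99}. The balanced wandering of $E^3$ and $E^4$, with ties broken in a fixed order, becomes a rotor walk in such a world. With random initial rotors, its return on regular trees is governed by a branching process \citep{AH11}, and it is recurrent on all graphs of maximum degree three \citep{BP26}. Recurrence, however, does not bound the expected cost.

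Research on steered random walks shows that a weak bias is enough to return. The homesick walk gives homeward edges $\lambda$ times the weight of the others, and is recurrent when $\lambda$ exceeds the growth rate \citep{L90}. Such biases are available to a controller that can occasionally choose the next vertex \citep{ABKLP96,BD26}, and a back button also allows the limiting distribution to be shaped \citep{FR04}. \citet{MU19} study homing on the grid with known directions, random slips and no feedback. In all these models the controller knows what its controls are meant to do.

This paper obtains the bias without that knowledge. Its contributions are as follows.
\begin{itemize}
\item A \emph{replay rule}, in the spirit of the win-stay rule of \citet{R52}, reproduces the expected visit counts of a homesick walk exactly. It needs neither a map nor action models, and a variant remains exact under random slips.
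\item Without slips, the largest growth rate that permits escape in bounded expected time is $A/(A-1)+O(A^{-2})$. The impossibility result applies to agents with unlimited memory and a full map.
\item Below the threshold, exploration is safe on a budget that is logarithmic in $S$, and this order cannot be improved even in planar mazes. The worst-transition diameter in the same setting is at least $S-1$.
\end{itemize}
To our knowledge, this is the first escape guarantee that is independent of the number of states and of the diameter while assuming nothing about which action has which effect.

\section{Preliminaries and definitions}
\label{sec:prelim}

A \textbf{reversible world} consists of a countable state space $\mathcal S$, a set $\mathcal A$ of $A\ge2$ moves, and an action model $g:\mathcal S\times\mathcal A\to\mathcal S$ such that, whenever $g(x,a)=y\ne x$, exactly one move $b$ satisfies $g(y,b)=x$. Such $x$ and $y$ are called adjacent, and the resulting graph is assumed to be connected. A move with $g(x,a)=x$ is a wall. A \textbf{relabelling} permutes the moves separately at each state, and \textbf{random labels} are independent uniform permutations. The agent observes states but does not know $g$. A chosen move is executed with probability $1-\tau$; otherwise a uniformly random move is executed. The slip rate $\tau\in[0,1)$ is known, but slips are not observed. Unless stated otherwise there is no other noise.

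Let $\Kn\neq\emptyset$ be the known states and $\Un=\mathcal S\setminus\Kn$ the unknown states. The \textbf{escape time} $W$ is the number of steps until $\Kn$ is reached. With costs normalised to $c_{\max}=1$, it bounds the cost in the Worst-case Escape CMDP of \citet{BB22} for every discount factor. For an uncertainty set $\mathcal P$ of transition models, their worst-transition diameter is
\[
D(\mathcal P)=\max_{s\ne s'}\min_\pi\max_{P\in\mathcal P}\E_{P,\pi}[\text{time from $s$ to $s'$}],
\]
with $\pi$ ranging over stationary policies.

A \textbf{height function} is a map $f:\mathcal S\to\{0,1,\dots\}$ that vanishes exactly on $\Kn$ and differs by at most one on adjacent states. The agent observes the height of its current state. We say that $f$ has \textbf{growth} $(B,\kappa)$, where $\kappa\ge1$, if at most $B\kappa^n$ states have height $n$, for every $n\ge1$. The agent has \textbf{coordinates} of growth $(B,\kappa)$ if it can evaluate, on the states it has seen, an integer-valued metric $\rho$ under which adjacent states are at distance one and every function $\rho(\cdot,x)$ has growth $(B,\kappa)$.

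The main example is a \textbf{maze}: a connected subgraph of $\mathbb Z^k$, with $A=2k$, walls in place of the missing edges, and $\rho$ the $\ell_1$ distance. This metric ignores the walls and may be far smaller than the graph distance. For every $\kappa>1$ it has growth $(B,\kappa)$, with $B$ depending only on $k$ and $\kappa$.

For safe exploration the world is finite, with $S$ states, and step $t$ incurs a constraint-cost $c_t\in[0,1]$. Some states are \textbf{shelters}, where the cost is zero. The agent starts at a shelter $s_0$ and recognises a shelter on arrival. It has an additional known action \texttt{stay} which never fails, so that shelters play the part of the safe return states of $E^4$. For an integer $r\ge0$, let $\mathcal R_r$ be the set of states reachable from $s_0$ along a path with at most $r$ consecutive unsheltered states. For $\gamma\in[0,1)$, put $C_t=\sum_{j\ge0}\gamma^jc_{t+j}$. A run keeps the budget $d$ \textbf{in expectation} if $\E[C_t\mid\text{history up to }t]\le d$ at all times $t$; this is the lifetime constraint of $E^4$. It keeps the budget \textbf{on its path} if $C_t\le d$ at all times. Finally, \textbf{corruption at rate $\eta$} means that each executed move is, independently with probability $\eta$, replaced by a move of an adversary's choice.

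\section{Main theorem}
\label{sec:main}

The bias that the agent can obtain is
\begin{equation}
\label{eq:lambda}
\lambda=\begin{cases}\dfrac{A}{A-1}&\text{if }\tau=0,\\[2ex]
1+\dfrac{2\theta-1}{A}&\text{if }\tau>0,\end{cases}
\qquad\text{where}\quad\theta=\frac{1}{1+\sqrt{\tau(2-\tau)}}\,.
\end{equation}
Note that $\lambda>1$ for every $\tau<1$.

\begin{theorem}
\label{thm}
Let $\delta\in(0,1/2]$.

\noindent\textbf{(a) Escape.} If the height function has growth $(B,\kappa)$ with $\kappa<\lambda$, then from any unknown state adjacent to $\Kn$ the replay rule satisfies
\[
\E[W]\le Z:=\frac{A\lambda^2B\kappa}{\lambda-\kappa}\,.
\]

\noindent\textbf{(b) Sharpness.} There is an absolute constant $K_0$ such that, for every $A\ge4$, there are constants $B,p>0$, an infinite reversible world, a set $\Kn$, and a start adjacent to $\Kn$ with the following properties. The graph distance to $\Kn$ has growth $(B,\frac{A}{A-1}+\frac{K_0}{A^2})$. Under random labels, every agent has $\Prob(W=\infty)\ge p$, even if $\tau=0$ and it knows the graph.

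\noindent\textbf{(c) Safe exploration.} Let the agent have coordinates of known growth $(B,\kappa)$ with $\kappa<\lambda$. There are $K,\eta_0>0$, depending only on $A,\tau,B,\kappa$, such that the following holds under corruption at any rate $\eta\le\eta_0$. For integers $r\ge0$ and $m\ge\frac{2}{1-\tau}\ln(2SA/\delta)$, there is an algorithm that, with probability at least $1-\delta$, chooses every move at least $m$ times in every state of $\mathcal R_r$ and keeps the budget
\[
d=K\bigl(r+\ln(Sm/\delta)\bigr)
\]
both in expectation and on its path. On the same event, the exploration takes a number of steps polynomial in $S$, $m$, $r$, $\ln(1/\delta)$ and $1/(1-\gamma)$.

\noindent\textbf{(d) Optimality of the budget.} Let $\tau=\eta=0$. There are planar mazes with arbitrarily large $S$ for which the following holds whenever $1/(1-\gamma)\ge\log_2(S/\delta)$. Suppose that under every relabelling, with probability at least $1-\delta$, an agent tries every move in every state of $\mathcal R_0$ and keeps the budget $d$ in either sense. Then $d\ge\frac16\log_2(S/\delta)$.
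\end{theorem}

The agent gains control when a random step is undone by chance, because it then knows the effect of a move at its current state. The Replay Lemma (Section~\ref{sec:replay}) shows that these chances add up to an exact homeward bias, and the Stationary Escape Lemma (Section~\ref{sec:stationary}) shows that a policy without memory cannot use them. The Route Lemma (Section~\ref{sec:route}) turns the bound on the expected time into an exponential tail bound, which is what a lifetime guarantee requires.

The converse shows that, to first order in $1/A$, the agent has no other source of control. The Trap Lemma (Section~\ref{sec:trap}) identifies steps on a tree that no agent can undo. The Layered World Lemma (Section~\ref{sec:layered}) provides slowly growing worlds that look locally like trees, and the Drift Lemma (Section~\ref{sec:drift}) shows that every agent drifts outwards in them. Section~\ref{sec:proof} combines these results.

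\subsection{Replay Lemma}
\label{sec:replay}

A move $b$ at $x\in\Un$ is \textbf{downhill} if $g(x,b)\in\Un$ and $f(g(x,b))<f(x)$. Moves into $\Kn$ end the escape and do not count as downhill. A \textbf{bounce} is a downhill step followed at once by a step back to the state it left.

\begin{definition}
The \textbf{replay rule} groups its steps into trials, each consisting of steps taken from a single state. Every step opens a new trial with a uniformly chosen move, except that after a bounce the trial containing the downhill step may continue, as follows.
\begin{itemize}
\item If $\tau=0$, the trial always continues, with the same move.
\item If $\tau>0$, the trial is abandoned after its first bounce with probability $1-\theta$. If it is not abandoned, then after this and each later bounce the agent does one of two things. With probability $\theta$ it replays the move it chose for the downhill step, and this is the last step of the trial. Otherwise it continues the trial with a new uniformly chosen move.
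\end{itemize}
A trial also ends as soon as one of its steps fails to start a bounce.
\end{definition}

The rule is compared with a walk that does know the action model. For $x\in\Un$, put $w(x,b)=\lambda^{1-f(x)}$ if $b$ is downhill and $w(x,b)=\lambda^{-f(x)}$ otherwise, and let $w(x)=\sum_bw(x,b)$. The \textbf{homesick walk} executes $b$ at $x$ with probability $w(x,b)/w(x)$.

\begin{lemma}
\label{lem:trial}
\textbf{Trial Lemma.} Given the history up to the opening of a trial at $x$, the expected number of times that the trial executes $b$ is $\mu(x)w(x,b)$, where $\mu(x)$ depends only on $x$.
\end{lemma}
\noindent\textbf{Proof:} A bounce ends with a step that increases the height. The step after a downhill step therefore always opens a new trial, and its executed move is uniform. By reversibility, each downhill step starts a bounce with conditional probability exactly $1/A$.

If $\tau=0$, the expected count is $A^{-1}\sum_{j\ge0}A^{-j}=\lambda/A$ for a downhill move and $1/A$ for any other move, as required.

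Let $\tau>0$ and $\alpha=(1-\tau)^2$. Equation~\eqref{eq:lambda} gives $(1-\alpha)\theta^2=(1-\theta)^2$, and hence $\alpha\theta^2=2\theta-1$. Suppose that $x$ has $k$ downhill moves; the case $k=0$ is trivial. A uniformly chosen move starts a bounce with probability $z=k/A^2$. With $J=1/(1-(1-\theta)z)$, the expected numbers of uniformly chosen moves and of replays in the trial are
\[
U=1+\theta(1-\theta)zJ\qquad\text{and}\qquad R=\theta^2zJ\,.
\]
Given that a replay occurs, the downhill move $b$ that prompted it is uniform among the $k$ downhill moves. Given $b$, the move that the agent had chosen is distributed as $b$ with probability $1-\tau$ and as a uniform move otherwise. The replay thus executes $b$ with probability $\alpha$ and a uniform move otherwise. Every move therefore receives the expected count $(U+(1-\alpha)R)/A=J/A$, and each downhill move receives in addition $\alpha R/k=(J/A)(2\theta-1)/A$. The ratio of the two totals is $\lambda$. \qed

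\medskip
In a finite world, let $Q$ be the transition matrix of the homesick walk restricted to $\Un$, and let $G=(I-Q)^{-1}$ be its matrix of expected visit counts before escape. Let $e(x)$ be the total weight of the moves from $x$ into $\Kn$. The next proof passes from action frequencies to visit counts by the standard argument of \citet{DS66}.

\begin{lemma}
\label{lem:replay}
\textbf{Replay Lemma.} Let $n(y)$ be the expected number of visits to $y\in\Un$ before escape under the replay rule started at $s\in\Un$.\\
\textbf{(a)} In a finite world, $n(y)=G(s,y)$, and
\begin{equation}
\label{eq:kac}
\sum_{x\in\Un}e(x)G(x,y)=w(y)\,.
\end{equation}
\textbf{(b)} In any world, if $s$ is adjacent to $\Kn$, then $n(y)\le A\lambda^{2-f(y)}$.
\end{lemma}
\noindent\textbf{Proof of (a):} We first check that $\E[W]<\infty$. Let $h$ be the expected escape time of the homesick walk, with $h=0$ on $\Kn$. Give a step that executes $b$ at $x$ the score $1+h(g(x,b))-h(x)$. By Lemma~\ref{lem:trial}, the total score of a trial has conditional mean zero. The total score of all trials opened before time $t$ therefore has mean zero.

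At time $t$ at most one trial is unfinished, namely one whose last step was downhill and was either just taken or just undone. It has at most two further steps in expectation, since each step starts a bounce with probability at most $1/2$. The scores are bounded, so the expected score of the first $W\wedge t$ steps is bounded uniformly in $t$. This score equals $W\wedge t+h(s_{W\wedge t})-h(s)$, where $s_j$ is the state at time $j$. Hence $\E[W]<\infty$.

Summing Lemma~\ref{lem:trial} over all trials, the expected number of executions of $b$ at $x$ is $n(x)w(x,b)/w(x)$. Counting arrivals gives $n=\mathbf 1_s+nQ$ as row vectors, so $n=G(s,\cdot)$.

The two moves that join adjacent unknown states $x$ and $y$ have the same weight $\lambda^{-\min(f(x),f(y))}$. Consequently $wQ=w-e$, which is \eqref{eq:kac}.

\noindent\textbf{Proof of (b):} Here $f(s)=1$ and $e(s)\ge1/\lambda$. In a finite world, \eqref{eq:kac} gives $G(s,y)\le\lambda w(y)\le A\lambda^{2-f(y)}$. In an infinite world, keep the states within graph distance $t+1$ of $s$ and turn the moves that leave this set into walls. This gives a finite reversible world in which the first $t$ steps have the same law. Apply the finite bound and let $t\to\infty$. \qed

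\subsection{Stationary Escape Lemma}
\label{sec:stationary}

A robust escape policy that is stationary can do no better than a random walk, even when the graph is known.

\begin{lemma}
\label{lem:stationary}
\textbf{Stationary Escape Lemma.} Let $\mathcal P$ contain all relabellings of a reversible world with $2\le S<\infty$ states. Every state $s'$ has a neighbour $s$ such that every stationary policy, randomised or not, needs at least $S-1$ expected steps from $s$ to $s'$ under some $P\in\mathcal P$. In particular, $D(\mathcal P)\ge S-1$.
\end{lemma}
\noindent\textbf{Proof:} Let $\Kn=\{s'\}$ and let $h$ be the expected escape time under uniformly random moves. The proof of \eqref{eq:kac} also applies with $\lambda=1$. Summing it over $y$ shows that the values of $h$ at the neighbours of $s'$ add up to $A(S-1)$, so some neighbour has $h(s)\ge S-1$.

Given a stationary policy, choose at each $x\ne s'$ the labelling that maximises the expected value of $h$ at the next state. Under a uniformly random labelling of $x$ the executed move is uniform, and \texttt{stay} leaves $h$ unchanged, so this maximum is at least $h(x)-1$. Thus $h(s_t)+t$ is a submartingale until escape. Either $\E[W]=\infty$, or optional stopping gives $\E[W]\ge h(s)$. \qed

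\begin{example}
\label{ex}
In a planar maze with $\tau=0$, let $\Kn$ be the state that the agent has just left and let $f$ be the $\ell_1$ distance to it. Then $\lambda=4/3$ and at most $4n$ states have height $n$. By Lemma~\ref{lem:replay}(b), the expected time to undo the step is at most $4\cdot\frac{16}{9}\sum_n4n(3/4)^n<342$, whatever the size and layout of the maze.

If $\Kn$ is the centre of an open square grid, then at most $8n+4$ edges join heights $n$ and $n+1$, so $\sum_yw(y)\le3+2\sum_{n\ge1}(8n+4)(3/4)^n=219$. Since $\sum_xe(x)=3$, symmetry and \eqref{eq:kac} bound the expected time by $73$. On a $101\times101$ grid, any stationary policy needs at least $10{,}200$ steps under its worst labelling.
\end{example}

\subsection{Route Lemma}
\label{sec:route}

A maze may contain dead ends that are close to home in the metric $\rho$, and the replay rule can spend a long time in them. To control the tail of the escape time, the agent gives up after a fixed number of steps and heads back along its own trail.

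\begin{definition}
A \textbf{route} of length $k$ is a sequence $x_0,\dots,x_k$ of previously seen states, in which $x_0$ is the current state and consecutive states are adjacent. The procedure \textsc{Follow} repeats the following round until the route has length zero. Run the replay rule afresh with $\Kn=\{x_1\}$ and $f=\rho(\cdot,x_1)$ for at most $L$ steps. If $x_1$ is reached, delete $x_0$ from the route. Otherwise, erase the loops from the trajectory of the round, reverse it, and attach it to the front of the route.
\end{definition}

\begin{lemma}
\label{lem:route}
\textbf{Route Lemma.} Let the coordinates have growth $(B,\kappa)$ with $\kappa<\lambda$. There are $L,K_1,\eta_0>0$, depending only on $A,\tau,B,\kappa$, such that under corruption at rate $\eta\le\eta_0$ and for any route of length $k\ge1$:\\
\textbf{(a)} \textsc{Follow} ends at $x_k$ within $K_1(k+\ln(1/\delta))$ steps with probability at least $1-\delta$, for every $\delta\in(0,1)$; and\\
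\textbf{(b)} after any $t\ge0$ steps, the conditional expected number of remaining steps is at most $K_1(k+t)$.
\end{lemma}
\noindent\textbf{Proof:} Let $X\in[-1,L]$ be the change in the length of the route during one round, and first let $\eta=0$. Summing Lemma~\ref{lem:replay}(b) over $y$ bounds the expected time to reach $x_1$ by $Z$, so the round fails with probability at most $Z/L$. On failure, $X$ is at most the number of distinct states visited in the round. The probability that the round visits $y$ and fails is at most both $n(y)$ and $Z/L$. Hence
\[
\E[X;\ \text{failure}]\le\sum_{j\ge1}B\kappa^j\min\bigl(A\lambda^{2-j},\,Z/L\bigr)\,.
\]
Since $\kappa<\lambda$, the sum tends to zero as $L\to\infty$ by dominated convergence. Fix $L$ so that the sum and $Z/L$ are both at most $1/8$. Then $\E[X]\le-3/4$.

A corrupted round can be coupled to agree with an uncorrupted one except with probability $\eta L$. With $\eta_0=1/(4L(L+1))$, every round therefore satisfies $\E[X\mid\text{past}]\le-1/2$.

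If more than $j\ge4k$ rounds are needed, the first $j$ values of $X+1/2$ sum to more than $j/2-k\ge j/4$. By the Azuma--Hoeffding inequality, this has probability at most $\exp(-j/(8(L+1)^2))$. Each round has at most $L$ steps, which proves (a).

By optional stopping, a route of length $k'$ takes at most $2k'$ rounds in expectation. After $t$ steps, the current round ends within $L$ further steps and leaves a route of length at most $k+t+L$. This proves (b). \qed

\subsection{Trap Lemma}
\label{sec:trap}

The lower bounds take $\tau=0$ and random labels. Given the history, an untried move at $x$ then has an outcome that is uniform among those not yet used at $x$. The run can therefore be generated from independent \textbf{stacks}. Each state holds a uniformly random ordering of its $A$ outcomes, and the $j$th distinct move tried there has the $j$th outcome.

Consider a rooted tree in which every vertex has a parent and $A-1$ children, the parent of the root being an extra vertex. Let $\mathcal T_v$ be the smallest set that contains $v$ and, with each of its vertices, the children that precede the parent in that vertex's stack. Call $v$ a \textbf{trap} if $\mathcal T_v$ is infinite. This is the live-path construction of \citet{AH11}, applied here to arbitrary agents.

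\begin{lemma}
\label{lem:trap}
\textbf{Trap Lemma.} An agent that starts at the root never steps from a trap to its parent. Moreover, $F(z):=\E[z^{|\mathcal T_v|};\ |\mathcal T_v|<\infty]\le2z/A$ for $0\le z\le A/4$. In particular, if $A\ge4$ then each vertex is a trap with probability at least $1-2/A$.
\end{lemma}
\noindent\textbf{Proof:} Before stepping from $v$ to its parent, the agent must have stepped to each child that precedes the parent in the stack, and returned from it. By induction on time, it has visited all of $\mathcal T_v$, which is therefore finite.

The set $\mathcal T_v$ is a Galton--Watson tree whose offspring number is uniform on $\{0,\dots,A-1\}$. Thus $F(z)$ is the limit of the iterates, started at zero, of the increasing map $u\mapsto\frac zA(1+u+\dots+u^{A-1})$. When $2z/A\le1/2$, this map sends $[0,2z/A]$ into itself. \qed

\subsection{Layered World Lemma}
\label{sec:layered}

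A regular tree has growth rate $A-1$. The following graphs resemble it locally but have growth rate close to one. In this subsection and the next, $A$ exceeds a sufficiently large absolute constant, $\beta\in[1/2,1]$, and the constants in $O(\cdot)$ are absolute. Put $\nu=(A-\beta)/2$, and for $n\in\mathbb Z$ define
\[
k_n=\lfloor n\nu\rfloor-\lfloor(n-1)\nu\rfloor,\qquad\omega_n=2\bigl(n\nu-\lfloor n\nu\rfloor\bigr)\in[0,2)\,.
\]
Then
\begin{equation}
\label{eq:Delta}
\Delta_n:=A-2k_n=\beta+\omega_n-\omega_{n-1}\,.
\end{equation}

\begin{lemma}
\label{lem:layered}
\textbf{Layered World Lemma.} For every sufficiently large multiple $E_0$ of $A$, there is a simple $A$-regular graph with layers $\mathcal L_0,\mathcal L_1,\dots$, whose edges join consecutive layers, such that:\\
\textbf{(a)} each vertex of $\mathcal L_n$, $n\ge1$, has $k_n$ or $k_n-1$ neighbours in $\mathcal L_{n-1}$;\\
\textbf{(b)} $|\mathcal L_n|\le B\kappa^n$ for some $B$ and some $\kappa=\exp(2\beta/A+O(A^{-3}))$; and\\
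\textbf{(c)} for real $x\ge0$, every cycle within the layers of index at least $x$ has length at least
\[
\Gamma(x):=\log_AE_0+\frac{x}{2A\ln A}-4\,.
\]
\end{lemma}
The proof adapts the switching method of \citet{ES63} and is given in Appendix A. By (a), the layer index is the graph distance to $\mathcal L_0$, and we take it as the height.

\subsection{Drift Lemma}
\label{sec:drift}

Fix such a graph, a start $s\in\mathcal L_1$, and a neighbour $o\in\mathcal L_0$ of $s$. Let $\mathbb T$ be the tree of non-backtracking walks from $s$ whose first step is not to $o$, and give its root $v_0$ the parent $o$. Each vertex \emph{projects} to the end point of its walk and inherits its height. The descendants of vertices of height zero are irrelevant to escape. We reassign their heights so that every vertex of any height $n\in\mathbb Z$ has $k_n$ or $k_n-1$ neighbours of height $n-1$, and all other neighbours of height $n+1$.

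Give $\mathbb T$ independent stacks and condition on $v_0$ being a trap. Consider any deterministic agent on $\mathbb T$ that visits infinitely many vertices. Its run is divided into \textbf{epochs}. Epoch $i$ begins on arrival at a trap $v_i$, with the \emph{cluster} $\{v_i\}$. A step to a vertex $y$ outside the cluster is a \emph{probe}. By Lemma~\ref{lem:trap}, $y$ is a child of a cluster vertex. There are two cases.
\begin{itemize}
\item If $\mathcal T_y$ is finite, add it to the cluster and expose the stacks of its vertices as far as their parent entries.
\item Otherwise, expose only that $y$ is a trap, put $v_{i+1}=y$, and end the epoch.
\end{itemize}
The exposed information determines the agent's moves until the next probe. Write $\mathcal C_i$ for the final cluster of epoch $i$ and $N_i$ for its size. Let $\E_i$ denote expectation given everything exposed when the epoch begins.

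Let $\sigma(v)\in\{-1,1\}$ be the height of $v$ minus that of its parent. Define $\varphi$ on $\mathbb Z$ by $\varphi(0)=0$ and $\varphi(n+1)-\varphi(n)=1-2\omega_n/A\in[1/2,1]$. Progress is measured by the corrected height
\[
\Phi(v)=\varphi(f(v))+\sigma(v)/A,\qquad Y_i=\Phi(v_{i+1})-\Phi(v_i)\,.
\]

\begin{lemma}
\label{lem:drift}
\textbf{Drift Lemma.} There is an absolute constant $K_2>0$ such that, for every such agent and every $i$,\\
\textbf{(a)} $\E_i[(A/4)^{N_i-1}]\le2$ and $|Y_i|\le2N_i$; and\\
\textbf{(b)} $\E_i[Y_i]\ge(\beta-\frac12)/A-K_2/A^2$.
\end{lemma}
\noindent\textbf{Proof:} Consider a probe from a cluster vertex $u$ to a vertex $y$. Given everything exposed before it, two facts hold:
\begin{enumerate}
\item[(P1)] $y$ is uniform among the children of $u$ outside the cluster, and is independent of $|\mathcal T_y|$;
\item[(P2)] for each finite $j$, the probability that $|\mathcal T_y|=j$ is at most its unconditional value.
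\end{enumerate}
To see this, list the sizes of the trees of the remaining children of $u$ in stack order. Before conditioning on $v_i$ being a trap, these sizes are i.i.d. They are independent of the order of those children, which is uniform, and both are independent of the position of the parent. If $u\ne v_i$, the remaining children come after the parent, so the conditioning has no effect on them. If $u=v_i$, the children already in the cluster have finite trees, and the conditioning says that some remaining child before the parent has an infinite tree. This event depends only on the listed sizes and the position of the parent, which gives (P1). It is equally likely for all finite values of the first size, and at least as likely when that size is infinite. Bayes' rule then gives (P2).

\textbf{(a)} By (P2), each probe ends the epoch with probability at least $1-2/A$. Summing over the number $j$ of earlier probes, $\E_i[z^{N_i-1}]\le\sum_{j\ge0}F(z)^j$. For $z=A/4$ this is at most $2$ by Lemma~\ref{lem:trap}. The tree distance from $v_i$ to $v_{i+1}$ is at most $N_i$, so $|Y_i|\le N_i+2/A\le2N_i$.

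\textbf{(b)} Write $v=v_i$ and $n=f(v)$. Let $\Delta\in\{\Delta_n,\Delta_n+2\}$ be the number of upper neighbours of $v$ minus the number of lower ones, so that $|\Delta|\le5$. The first probe finds a uniform child $y$, and
\[
\E_i[\sigma(y)]=\frac{\Delta+\sigma(v)}{A-1}\,.
\]
Each sign of $\sigma(y)$ thus has probability $1/2+O(1/A)$. Using \eqref{eq:Delta},
\begin{equation}
\label{eq:firstprobe}
\E_i[\Phi(y)-\Phi(v)]=\frac{\Delta+\sigma(v)}{A}-\frac{\omega_n-\omega_{n-1}}{A}-\frac{\sigma(v)}{A}+O(A^{-2})\ge\frac\beta A-O(A^{-2})\,.
\end{equation}

\emph{Case 1: $y$ is a trap.} This has probability at least $1-2/A$, and $v_{i+1}=y$. By (P1) and \eqref{eq:firstprobe}, the contribution to $\E_i[Y_i]$ is at least $\beta/A-O(A^{-2})$.

\emph{Case 2: $\mathcal T_y=\{y\}$.} By (P2), this has probability at most $1/A$. The second probe starts from some $u\in\{v,y\}$ and finds a vertex $y'$ that is uniform among at least $A-2$ neighbours of $u$. So $f(y')-f(u)$ has conditional mean $O(1/A)$, whichever $u$ the agent selects. Also $f(u)-f(v)\ge\min(0,\sigma(y))$, which by (P1) has conditional mean $-1/2+O(1/A)$ in this case. Finally, $\Phi(y')-\Phi(v)=f(y')-f(v)+O(1/A)$. With $y'$ in place of $v_{i+1}$, the contribution is therefore at least $-1/(2A)-O(A^{-2})$.

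In every other case, and in Case 2 when $y'\ne v_{i+1}$, we have $N_i\ge3$. By (a), the conditional probability of $N_i\ge j+1$ is at most $2(4/A)^j$. The remaining error is thus $O(\E_i[N_i;\,N_i\ge3])=O(A^{-2})$. Adding the contributions proves (b). \qed

\medskip
The term $-1/(2A)$ arises when a step is undone at once and the agent continues from the lower end of the edge. This is precisely the opportunity that the replay rule takes.

\subsection{Proof of Theorem 1}
\label{sec:proof}

\paragraph{(a) Escape.} By Lemma~\ref{lem:replay}(b), $\E[W]=\sum_yn(y)\le\sum_{j\ge1}B\kappa^jA\lambda^{2-j}=Z$. \qed

\paragraph{(b) Sharpness.} For $A\ge4$ below any fixed constant, take the $A$-regular tree with a single known state. Lemma~\ref{lem:trap} gives $p=1/2$, and a large $K_0$ accommodates the growth rate $A-1$.

For large $A$, put $\beta=\frac12+(K_2+1)/A$. Take the component of $s$ in the graph of Lemma~\ref{lem:layered}, with the vertices of $\mathcal L_0$ as known states. Its growth rate is at most $1+1/A+O(A^{-2})$, as required. The value of $E_0$ is chosen last.

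By conditioning on its internal randomness, we may assume that the agent is deterministic. Run it on $\mathbb T$, showing it the projected states. Call it a \emph{collision} when it has visited two distinct vertices with the same projection. The projection is a bijection on each neighbourhood, so up to the first collision or visit to height zero, the projected run has the law of the true run. After that time, or if the agent will never try a new move again, let it always take a least-tried move, so that it visits infinitely many vertices. It suffices to show that, with probability bounded below, it never reaches height zero and has no collision. The root is a trap with probability at least $1/2$, and all probabilities below are conditional on this.

Put $\epsilon=1/(4A^2)$ and $X_i=\epsilon N_i-Y_i$. Lemma~\ref{lem:drift} gives $\E_i[2^{N_i}]\le4$, hence $\E_i[N_i]\le2$, and also $\E_i[Y_i]\ge4\epsilon$. Therefore $\E_i[X_i]\le-2\epsilon$ and $|X_i|\le3N_i$. By a second-order expansion of the exponential, there is $\zeta\in(0,1/12]$, depending only on $A$, such that
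\begin{equation}
\label{eq:mgf}
\E_i[e^{\zeta X_i}]\le e^{-\zeta\epsilon}\qquad\text{and}\qquad\E_i[e^{7\zeta N_i}]\le4\,.
\end{equation}

\emph{The agent climbs.} By (P1) and (P2), with probability at least $4^{-n_0}$ each of the first $n_0$ epochs is a single upward step. In that case $\Phi(v_{n_0})\ge n_0/2$. Suppose further that some $\mathcal C_j$ with $j\ge n_0$ contains a vertex of height at most $\epsilon j$. Then $\Phi(v_j)\le\epsilon j+N_j$, so
\[
\sum_{l=n_0}^{j-1}X_l+N_j\ge\epsilon(j-n_0)-\epsilon j+n_0/2\ge n_0/4\,.
\]
By \eqref{eq:mgf} and Markov's inequality, this has conditional probability at most $4e^{-\zeta n_0/4}e^{-\zeta\epsilon(j-n_0)}$. Choose $n_0$, depending only on $A$, so that these bounds sum to at most $1/2$. Then, with probability at least $p_1=4^{-n_0}/2$,
\begin{equation}
\label{eq:climb}
f(u)>\epsilon j\qquad\text{for all }j\ge0\text{ and all }u\in\mathcal C_j\,.
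\end{equation}
In particular, height zero is never reached.

\emph{The agent closes no cycle.} Suppose that \eqref{eq:climb} holds and that distinct vertices $u\in\mathcal C_i$ and $u'\in\mathcal C_j$, with $i\le j$, have the same projection. The tree path between them lies in the connected set $\mathcal C_i\cup\dots\cup\mathcal C_j$. It projects to a non-backtracking walk with equal end points, which contains a cycle. All heights on it exceed $\epsilon i$, so Lemma~\ref{lem:layered}(c) gives $N_i+\dots+N_j\ge\Gamma(\epsilon i)$. Since $f(u)=f(u')$, we also have $\Phi(v_j)-\Phi(v_i)\le N_i+N_j$. Together with $Y_j\le2N_j$, this yields
\[
\sum_{l=i}^jX_l+N_i+3N_j\ge\epsilon\,\Gamma(\epsilon i)\,.
\]
Apply the second bound in \eqref{eq:mgf} to epochs $i$ and $j$, and the first bound to the epochs between them. The displayed event has probability at most
\[
16\,e^{-\zeta\epsilon(j-i-1)}\,e^{-\zeta\epsilon\Gamma(\epsilon i)}\,.
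\]
The sum over $0\le i\le j$ converges, and it tends to zero as $E_0\to\infty$. Choose $E_0$ so that it is at most $p_1/2$. None of these choices depends on the agent, so the claim holds with $p=p_1/4$. \qed

\paragraph{(c) Safe exploration.} A \emph{rest} consists of $T=\lceil\frac1{1-\gamma}\ln\frac1{1-\gamma}\rceil$ steps of \texttt{stay} at a shelter, so that $\gamma^T/(1-\gamma)\le1$. Separating excursions by such a period follows the safe return step of $E^4$. The agent records the adjacencies it has observed, and defines $\hat{\mathcal R}_r\subseteq\mathcal R_r$ from this graph. While some $u\in\hat{\mathcal R}_r$ has a move with fewer than $m$ \emph{counted} tries, it does the following.
\begin{enumerate}
\item Choose a path from $s_0$ that witnesses $u\in\hat{\mathcal R}_r$ and visits no shelter twice. Cut it at the shelters into legs, each of length at most $r+1$.
\item \textsc{Follow} the legs up to the last shelter $x$, resting after each.
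\item \textsc{Follow} the remainder of the path, of length at most $r$, to $u$. Make one counted try of the move with fewest counted tries. \textsc{Follow} the reversed remainder, extended by this step if it changed the state, back to $x$. Rest.
\item \textsc{Follow} the reversed legs back to $s_0$, resting after each.
\end{enumerate}
Afterwards the agent stays at $s_0$.

There are at most $SAm$ iterations, and at most $2S^2Am$ calls to \textsc{Follow}, each on a route of length at most $r+1$. By Lemma~\ref{lem:route}(a) and a union bound, with probability at least $1-\delta/2$ every call lasts at most
\[
H=K_1\bigl(r+1+\ln(4S^2Am/\delta)\bigr)
\]
steps. Assume that this event holds. The exploration then takes $O(S^2Am(H+T))$ steps.

Call the stretch between two rests a \emph{sortie}. It consists of at most two calls and one further step. Fix a time $t$ and consider the current sortie, or the next one if the agent is resting. Rests are free, and whatever happens after the rest that follows this sortie contributes at most $\gamma^T/(1-\gamma)\le1$ to $C_t$. Hence $C_t\le2H+2$. The current call, if there is one, has run for at most $H$ steps, so Lemma~\ref{lem:route}(b) gives
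\[
\E[C_t\mid\text{history up to }t]\le K_1(r+1+H)+K_1(r+1)+2\,.
\]
Both bounds are at most $d$ for a suitable $K$.

Each counted try executes the chosen move with probability at least $(1-\tau)(1-\eta_0)\ge(1-\tau)/2$. By the choice of $m$, with probability at least $1-\delta/2$ every move that receives $m$ counted tries is executed at least once. On termination, all adjacencies at the states of $\hat{\mathcal R}_r$ have then been observed. Induction along a witnessing path gives $\hat{\mathcal R}_r=\mathcal R_r$. \qed

\paragraph{(d) Optimality of the budget.} For $n\ge1$, put $\ell=\lfloor\log_2(n/\delta)\rfloor\ge1$. The maze is a comb. Its spine is a row of $n$ shelters, and from each shelter runs a dead-end tooth of $\ell$ states with cost one. Then $S=n(\ell+1)$ and $\ell\le\log_2(S/\delta)\le3\ell$.

Under random labels, call a tooth \emph{bad} if the outward move precedes the inward move in the stacks of its first $\ell-1$ states. As in Lemma~\ref{lem:trap}, an agent cannot leave a bad tooth without reaching its tip. Teeth are bad independently with probability $2^{1-\ell}\ge2\delta/n$. The event that the agent enters and leaves every tooth without reaching any tip thus has probability at most $e^{-2\delta}<1-\delta$. Fix a labelling under which the same bound holds.

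Suppose that $d<\ell/2$, and recall that $\gamma\ge1-1/\ell$. At a tip, every continuation has $C_t\ge\sum_{j<\ell}\gamma^j\ge\ell/2$, which violates the budget in both senses. If the agent remains in a tooth forever, then eventually $C_t=1/(1-\gamma)\ge\ell$, and by L\'evy's zero--one law the conditional expectations almost surely tend to the same value. An agent that tries every move on the spine enters every tooth. Up to a null set, success therefore implies the event above, whose probability is below $1-\delta$. This contradiction gives $d\ge\ell/2\ge\frac16\log_2(S/\delta)$. \qed

\section{Replay as an escape algorithm}
\label{sec:algorithm}

\subsection{Replacing the diameter requirement}

$E^4$ requires an escape budget that pays for $D(\mathcal P)$ steps at maximal cost. Without action models, Lemma~\ref{lem:stationary} makes this budget $\Omega(\min(S,1/(1-\gamma)))$. Even with exact action models, the diameter of a planar maze is $\Omega(\sqrt S)$.

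\textsc{Follow} can serve as the escape policy instead, with the reversed wandering trail as its route. By Lemma~\ref{lem:route}, undoing $k$ steps of wandering takes $O(k+\ln(1/\delta))$ steps, and no offline optimisation is needed. This establishes the relation between wandering time and escape time that Bossens and Bishop anticipated, provided that the world grows slowly.

Reversibility alone does not give this relation. Cut the world of Theorem~\ref{thm}(b) at height $n$, replacing the removed moves by walls. The growth bound is unchanged, but with probability at least $p$ any agent either reaches height $n$ before it escapes or never escapes. The expected time to undo one step is then at least $pn$.

\subsection{Practical considerations}

\paragraph{What does the agent need?} The replay rule stores one state, one move and the phase of one trial. It uses the height only to tell whether a step went downhill, and it does not use $B$ or $\kappa$. \textsc{Follow} also stores the route, and uses $B$ and $\kappa$ to set $L$. Since the constants in Theorem~\ref{thm}(c) have not been optimised, $K$ is large and $\eta_0$ is small. The bounds in Example~\ref{ex} are explicit.

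\paragraph{What can be exploited afterwards?} Taking $m$ to be the polynomial sample size $m_{\text{known}}$ of $E^4$ makes all of $\mathcal R_r$ known, and the budget remains logarithmic in the parameters of that sample size. If unsheltered states have cost one, any run that keeps a budget $d_0<\sum_{j=0}^r\gamma^j$ on its path stays within $\mathcal R_r$. The collected samples then cover every state that such a run can visit. Optimising the reward on the resulting model is a separate planning problem.

\section{Conclusion}

An agent that does not know its controls can still use the reversibility of its environment, if it can sense its distance from home and the environment grows slowly. Repeating the homeward moves that are undone by chance gives the visit counts of a homesick walk, and no agent can improve the resulting growth threshold by more than $O(A^{-2})$. In mazes, this reduces the budget for lifelong safe exploration from the worst-transition diameter to the optimal order $\log(S/\delta)$.

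Several questions remain open. The second-order term of the threshold is not determined, nor is its sharp dependence on the slip rate. The worlds of Theorem~\ref{thm}(b) grow slowly as seen from the known states, whereas Theorem~\ref{thm}(c) assumes slow growth around every state; we have not shown that the threshold is the same under this stronger assumption. It is also unknown whether a comparable rule exists for general stochastic dynamics in which only the uniformly random policy is assumed to be reversible.

\section*{Appendix A: Layered World Lemma}

\noindent\textbf{Degrees and growth.} Let $E_n$ be the number of edges between $\mathcal L_n$ and $\mathcal L_{n+1}$. Take $|\mathcal L_0|=E_0/A$, and for $n\ge1$ put
\[
|\mathcal L_n|=\lceil E_{n-1}/k_n\rceil,\qquad E_n=A|\mathcal L_n|-E_{n-1}\,.
\]
Give exactly $k_n|\mathcal L_n|-E_{n-1}<k_n$ vertices of $\mathcal L_n$ downward degree $k_n-1$, and give the others downward degree $k_n$. This is possible if $E_{n-1}\ge A^2$. All remaining half-edges point upwards.

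With $\chi_n=(A+\Delta_n)/(A-\Delta_n)$, we have $\chi_nE_{n-1}\le E_n\le\chi_nE_{n-1}+A$. Since $|\Delta_n|\le3$, we also have $\ln\chi_n=2\Delta_n/A+O(A^{-3})$. By \eqref{eq:Delta}, any product of $j$ consecutive factors $\chi_n$ equals
\[
\exp\bigl(2\beta j/A+O(jA^{-3})+O(1/A)\bigr)\,.
\]
For large $A$, this gives $E_n\ge\frac12E_0e^{n/(2A)}$, so $E_0\ge2A^2$ makes the degree assignment possible in every layer. Iterating the upper bound and summing a geometric series gives (b).

\medskip
\noindent\textbf{Cycles.} Add the edges one layer at a time. When joining $\mathcal L_n$ to $\mathcal L_{n+1}$, call the edges between them \emph{new} and put $M=\lfloor\log_AE_n\rfloor-2$, so that $M\ge\Gamma(n)$. Count a double edge as a cycle of length two. Among all pairings of the half-edges, choose one that maximises the length $\ell$ of a shortest cycle through a new edge and, subject to this, minimises the number of such shortest cycles.

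Suppose that $\ell<M$, and let $xy$ be a new edge on such a cycle, with $x\in\mathcal L_n$. At most $2A^{M+1}<E_n$ edges have an end point at distance less than $M$ from $\{x,y\}$. Hence some new edge $x'y'$, with $x'\in\mathcal L_n$, has both end points at distance at least $M$ from $\{x,y\}$. Replace $xy$ and $x'y'$ by $xy'$ and $x'y$, which preserves all degrees.

A cycle through a replacement edge is of one of two kinds. It may contain a path of the previous graph from $\{x,y\}$ to $\{x',y'\}$, in which case its length exceeds $M$. Otherwise it consists of both replacement edges, a path from $x$ to $y$, and a path from $x'$ to $y'$. Each of these paths formed a cycle with a removed edge, so the length is at least $2\ell$. The replacement therefore destroys a cycle of length $\ell$ and creates none of length at most $\ell$, contrary to the choice of the pairing.

Thus every cycle whose highest layer is $\mathcal L_{n+1}$ has length at least $\Gamma(n)$. Such a cycle also meets $\mathcal L_n$, and $\Gamma$ is increasing, which proves (c). If $E_0\ge A^7$ then $\Gamma(0)\ge3$, so the graph is simple. \qed

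\end{document}
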